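\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Nonmonotone acceleration of the conditional gradient method\\ for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the nonmonotone line search in the conditional gradient method of Chen, Yang and Zhao is provably faster than the Armijo rule, and we answer this for strongly convex problems on polytopes. Let $M$ be the memory length of the line search. For one objective, under strict complementarity, the error after $k$ iterations is $O(e^{-ck/M}+\min\{e^{-cM},1/(Mk)\})$, with constants independent of $M$. In the classical zigzagging regime, the best memory therefore needs $\Theta(\log^2(1/\varepsilon))$ iterations, whereas the Armijo rule needs $\Theta(1/\varepsilon)$. For two objectives with different curvatures the gain disappears: the error stays above $c/k$, with the same $c$ for every choice of the averaging weights. We then recover the gain by inserting the reference vector of the line search into the oriented distance subproblem. The resulting method satisfies the above upper bound at nondegenerate limits, for any number of objectives and any closed, convex and pointed ordering cone with nonempty interior. It uses no away steps, no active sets and no problem constants.
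\end{abstract}

\section{Introduction}

Let $C\subseteq\R^m$ be a closed, convex and pointed cone with nonempty interior. We write $y_1\preceq_C y_2$ if $y_2-y_1\in C$, and $y_1\prec_C y_2$ if $y_2-y_1\in{\rm int}(C)$. This paper concerns the vector optimization problem
\begin{equation}\label{vop}
{\min}_C\; F(x)=(f_1(x),\ldots,f_m(x))^\top\qquad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $F:\R^n\to\R^m$ is continuously differentiable and $\Omega\subseteq\R^n$ is nonempty, compact and convex. A point $x\in\Omega$ is \emph{weakly efficient} if no $y\in\Omega$ satisfies $F(y)\prec_C F(x)$. The scalar case is $m=1$, $C=\R_+$, and the multiobjective case is $C=\R^m_+$.

The conditional gradient (Frank--Wolfe) method was carried over to the multiobjective case by Assun\c{c}\~ao et al.\ \cite{AFP}, and to general cones by Chen, Yang and Zhao \cite{CYZ}. Its main weakness is zigzagging. Suppose that $m=1$, that $\Omega$ is a polytope, and that the minimizer lies inside a proper face of positive dimension. Canon and Cullum \cite{CC} and Wolfe \cite{W} showed that exact line search then gives essentially the rate $1/k$, even for strongly convex objectives. With open-loop step sizes and strict complementarity, Bach \cite{B} and Wirth et al.\ \cite{WKP} improved this to $O(1/k^2)$. For several objectives, Gon\c{c}alves et al.\ \cite{GGM} obtained rates better than $O(1/k)$ when the limit is interior or $\Omega$ is uniformly convex. Neither assumption covers zigzagging, for which we know of no bound better than $O(1/k)$ when $m\ge2$. Linear rates on polytopes are available for multiobjective variants that add away or pairwise directions \cite{GGMaway,FT}.

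Nonmonotone line searches compare a trial value with the maximum \cite{GLL} or with an average \cite{ZH,GM} of earlier values. They often work well in practice, also for multiobjective problems \cite{MFY}. Their analyses typically show that the guarantees of the monotone rule are preserved; see \cite{GS,PG} for complexity bounds and \cite{Y} for conditional gradient methods. Chen, Yang and Zhao \cite{CYZ} adopted a vector form of the rule of Gu and Mo \cite{GM}, in which the reference vector is
\begin{equation}\label{ref}
D^0=F(x^0),\qquad D^{k}=\eta_{k}D^{k-1}+(1-\eta_{k})F(x^{k}).
\end{equation}
They motivated it by efficiency and proved that accumulation points are stationary. This leads us to the following question.

\smallskip
\emph{Does the memory in \eqref{ref} make the conditional gradient method provably faster, and does the answer depend on the number of objectives?}
\smallskip

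The aim of this paper is to show that both answers are yes. Take a strongly convex problem on a polytope and constant weights $\eta_k=1-1/M$. For $m=1$ and a strictly complementary minimizer, the error of the unmodified method of \cite{CYZ} is at most
\begin{equation}\label{intro}
K\Big(e^{-ck/M}+\min\Big\{e^{-cM},\frac1{Mk}\Big\}\Big),
\end{equation}
where $c,K>0$ do not depend on $k$ or $M$. With a budget of $N$ iterations, the choice $M=\sqrt N$ gives the error $O(e^{-c\sqrt N})$, in place of the bounds $O(1/N)$ and $O(1/N^2)$ recalled above. Lower bounds show that this is the best a constant memory can do (Theorem \ref{sharp}). Without strict complementarity, an asymptotic gain by the factor $M$ remains, provided the minimizer is not a vertex (Theorem \ref{degenerate}).

For $m=2$ the same method can gain nothing. If the objectives have different curvatures along the zigzag, its error is at least $c/k$ whatever the weights $\eta_k$ are (Theorem \ref{obstruction}). The cause is that the subproblem ignores $D^k$. Once the subproblem is centred at $D^k$, the bound \eqref{intro} holds at nondegenerate limits for every $m$ and every cone (Theorem \ref{main}). This modification has no effect when $m=1$.

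Three ingredients come from earlier work. The centred subproblem is the contracting conditional gradient step of Doikov and Nesterov \cite{DN}, applied here to a composite function that changes with $D^k$. Face identification under strict complementarity is classical \cite{GuM}, and the resulting decay of the weight outside the face also underlies \cite{B,WKP}. Our lower bounds refine the comparison of $\sum t_k$ with $\sum t_k^2$ in \cite{CC,W}.

The paper is organized as follows. Section 2 collects notation and two lemmas. Section 3 states the method of \cite{CYZ} and its centred version. Section 4 proves the upper and lower bounds, and Section 5 contains concluding remarks.

\section{Preliminaries}

The norm on $\R^n$ is Euclidean. Fix any norm on $\R^m$ (the absolute value if $m=1$), and let $d_A$ be the corresponding distance to a set $A$. The oriented distance function \cite{HU} of $-C$ is $\varphi_C=d_{-C}-d_{\R^m\setminus(-C)}$. It is sublinear, negative on $-{\rm int}(C)$, zero on the boundary of $-C$, and positive elsewhere \cite[Proposition 3.2]{Z}. Hence it is the support function of a compact convex set $B$ contained in the dual cone of $C$. To avoid sign changes we use
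\[
\omega(y)=-\varphi_C(-y)=\min_{\xi\in B}\langle\xi,y\rangle .
\]
Thus $\omega(y)\ge0$ if and only if $y\in C$. For $C=\R^m_+$ and the maximum norm, $B$ is the unit simplex and $\omega(y)=\min_iy_i$.

For $\xi\in B$ and $x\in\Omega$, put
\[
f_\xi=\langle\xi,F\rangle,\qquad g_\xi(x)=\max_{s\in\Omega}\langle\nabla f_\xi(x),x-s\rangle,\qquad h_\xi(x)=f_\xi(x)-\min_\Omega f_\xi .
\]
Let $JF$ be the Jacobian of $F$. By the minimax theorem, the value of the subproblem of \cite{CYZ} is
\begin{equation}\label{sub}
v(x)=\min_{s\in\Omega}\varphi_C(JF(x)(s-x))=-\min_{\xi\in B}g_\xi(x).
\end{equation}
The function $v$ is continuous and nonpositive, and $x$ is called \emph{stationary} if $v(x)=0$.

Except in Section 3, we assume the following condition.
\begin{enumerate}[(S)]
\item There are $0<\mu\le L$ such that, for every $\xi\in B$, the function $f_\xi$ is $\mu$-strongly convex on $\Omega$ and $\nabla f_\xi$ is $L$-Lipschitz on $\Omega$.
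\end{enumerate}
It holds if $JF$ is Lipschitz and $F-\|\cdot\|^2e$ is $C$-convex for some $e\in{\rm int}(C)$. For $D\in\R^m$, define $\mathcal L(D)=\{x\in\Omega:F(x)\preceq_CD\}$ and
\begin{equation}\label{U}
U(D)=\max_{y\in\Omega}\omega(D-F(y))=\min_{\xi\in B}\Big(\langle\xi,D\rangle-\min_\Omega f_\xi\Big).
\end{equation}
The second equality is again the minimax theorem. So $U$ is continuous, concave and $C$-monotone, and a maximizer $y$ in \eqref{U} minimizes some $f_\xi$ over $\Omega$. We measure the error by the merit function (cf.\ \cite{LNY})
\[
u(x)=U(F(x))=\min_{\xi\in B}h_\xi(x).
\]
It vanishes exactly at the weakly efficient points, which under (S) are the stationary points. For $m=1$ it equals $f_1(x)-\min_\Omega f_1$.

\begin{lemma}\label{diam}
If $\mathcal L(D)\neq\emptyset$, then $\diam(\mathcal L(D))^2\le8U(D)/\mu$.
\end{lemma}
\begin{proof}
For $x,y\in\mathcal L(D)$ and all $\xi\in B$, strong convexity gives $f_\xi(\frac{x+y}2)\le\langle\xi,D\rangle-\frac\mu8\|x-y\|^2$. Use this midpoint in \eqref{U}.
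\end{proof}

We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ if also $b\lesssim a$. Here and below, $c$ and $K$ are positive constants that may change from line to line. They may depend on the problem, on the point $\hat x$ introduced next, and on the starting point and backtracking parameters of Section 3. \emph{They never depend on the iteration number, on the memory, or on the choice among solutions of a subproblem.}

Let now $\Omega$ be a polytope and $\hat x$ a stationary point. Let $\Phi$ be the face of $\Omega$ that contains $\hat x$ in its relative interior, and $V$ the linear space parallel to $\Phi$. Fix an affine function $\rho$ that vanishes on $\Phi$ and is positive on $\Omega\setminus\Phi$.

\begin{definition}
The stationary point $\hat x$ is \emph{nondegenerate} if $\langle\nabla f_\xi(\hat x),w-\hat x\rangle>0$ for every vertex $w\notin\Phi$ of $\Omega$ and every $\xi\in B$ with $g_\xi(\hat x)=0$.
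\end{definition}

For $m=1$ this is the usual strict complementarity condition.

\begin{lemma}\label{geom}
There is $\gamma>0$ such that the following statements hold for all $\xi\in B$ and all $x\in\Omega$ with $\|x-\hat x\|\le\gamma$:
\begin{enumerate}[\rm(i)]
\item $f_\xi(x)-f_\xi(y)\lesssim g_\xi(x)^2$ for all $y\in\Omega\cap(x+V)$;
\item for every $z\in\Phi$ with $\|z-\hat x\|\le\gamma$, some $y\in\Omega\cap(x+V)$ satisfies $\|y-z\|\lesssim\rho(x)$;
\item if $\hat x$ is nondegenerate and $g_\xi(x)\le\gamma$, then $\langle\nabla f_\xi(x),w-x\rangle\ge\gamma$ for every vertex $w\notin\Phi$. In particular, all minimizers of $\langle\nabla f_\xi(x),\cdot\rangle$ over $\Omega$ lie in $\Phi$, and $x\in\Phi$ if $g_\xi(x)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constraints active at $\hat x$ are constant along $V$. So, for small $\gamma$, we have $x+p\in\Omega$ whenever $p\in V$ and $\|p\|\le2\gamma$.

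(i) It follows that $\langle\nabla f_\xi(x),x-y\rangle\le g_\xi(x)\|x-y\|/\gamma$. Hence
\[
f_\xi(x)-f_\xi(y)\le\frac{g_\xi(x)}\gamma\|x-y\|-\frac\mu2\|x-y\|^2\le\frac{g_\xi(x)^2}{2\mu\gamma^2}.
\]

(ii) Let $\pi$ be the orthogonal projection onto the affine hull of $\Phi$, and let $y=x+z-\pi(x)$. Since $z-\pi(x)\in V$ has norm at most $\|z-x\|\le2\gamma$, we have $y\in\Omega$. Moreover $\|y-z\|=\|x-\pi(x)\|$. The inequality $\|x-\pi(x)\|\lesssim\rho(x)$ holds at the vertices of $\Omega$, and hence on $\Omega$ by convexity.

(iii) If this failed for arbitrarily small $\gamma$, compactness would give $\xi\in B$ and a vertex $w\notin\Phi$ with $g_\xi(\hat x)=0$ and $\langle\nabla f_\xi(\hat x),w-\hat x\rangle\le0$.
\end{proof}

\section{Nonmonotone conditional gradient methods}

In this section $\Omega$ is any nonempty compact convex set, and (S) is not needed. Fix $\beta,\delta\in(0,1)$, $\tau\in(0,1]$ and a nonstationary point $x^0\in\Omega$.

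We call the nonmonotone method of \cite{CYZ} the \emph{CondG algorithm}. At a nonstationary $x^k$, it takes a solution $s^k$ of \eqref{sub} and sets $d^k=s^k-x^k$ and $x^{k+1}=x^k+t_kd^k$. The step $t_k$ is the first $t$ in $\tau,\delta\tau,\delta^2\tau,\ldots$ for which
\begin{equation}\label{oldtest}
F(x^k+td^k)\preceq_CD^k+\beta tJF(x^k)d^k,
\end{equation}
with $D^k$ given by \eqref{ref}.

Subproblem \eqref{sub} does not know which objectives are close to their reference values. We propose to maximize the margin by which the linearized trial value lies below $D^k$:
\begin{equation}\label{newsub}
\theta_k(t)=\max_{s\in\Omega}\ \omega\big(D^k-F(x^k)-tJF(x^k)(s-x^k)\big).
\end{equation}
This gives the following reference-centred method.

\medskip
\noindent\textbf{RCondG algorithm.}
\begin{description}
\item[Step 0] Choose a memory $M\ge1$. Set $\eta=1-1/M$, $D^0=F(x^0)$ and $k=0$.
\item[Step 1] If $v(x^k)=0$, stop.
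\item[Step 2] For $t=\tau,\delta\tau,\delta^2\tau,\ldots$, compute a maximizer $s$ in \eqref{newsub}, until
\begin{equation}\label{test}
\omega\big(D^k-F(x^k+t(s-x^k))\big)\ge\beta\big(\theta_k(t)-\theta_k(0)\big).
\end{equation}
Call the accepted pair $(t_k,s^k)$.
\item[Step 3] Set $x^{k+1}=x^k+t_k(s^k-x^k)$ and $D^{k+1}=\eta D^k+(1-\eta)F(x^{k+1})$. Increase $k$ by one and return to Step 1.
\end{description}

\begin{remark}\label{same}
For $m=1$, problems \eqref{newsub} and \eqref{sub} have the same solutions for every $t>0$, and \eqref{test} is \eqref{oldtest}. So RCondG is then CondG with $\eta_k=\eta$, and one linear minimization per iteration suffices. For $M=1$ the two subproblems again have the same solutions, and \eqref{test} is an Armijo test. For a polytope, $C=\R^m_+$ and the maximum norm, the two subproblems are linear programs of the same size.
\end{remark}

By the minimax theorem,
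\begin{equation}\label{dual}
\theta_k(t)=\min_{\xi\in B}\big\{\langle\xi,D^k-F(x^k)\rangle+t\,g_\xi(x^k)\big\}.
\end{equation}
Thus $\theta_k$ is nondecreasing and $\theta_k(t)\ge\theta_k(0)+t|v(x^k)|$. Let $\xi^k$ attain the minimum for $t=t_k$. Then $(s^k,\xi^k)$ is a saddle point, so $s^k$ minimizes $\langle\nabla f_{\xi^k}(x^k),\cdot\rangle$ over $\Omega$. We denote the predicted and the actual margin by
\[
q_k=\theta_k(t_k),\qquad a_k=\omega(D^k-F(x^{k+1})).
\]
Step 3 gives
\begin{equation}\label{update}
\theta_{k+1}(0)=\eta a_k,\qquad\langle\xi,D^{k+1}\rangle\le\langle\xi,D^k\rangle-\frac{a_k}M\quad\text{for all }\xi\in B.
\end{equation}

The guarantee proved for CondG in \cite{CYZ} survives the modification.

\begin{proposition}\label{well}
The RCondG algorithm is well defined, and $F(x^{k+1})\preceq_CD^{k+1}\preceq_CD^k$ for all $k$. If the run is infinite, all its accumulation points are stationary.
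\end{proposition}
\begin{proof}
By uniform continuity of $JF$, there is a function $r$ with $r(t)\to0$ as $t\to0$ such that
\[
f_\xi(x+t(s-x))\le f_\xi(x)+t\langle\nabla f_\xi(x),s-x\rangle+t\,r(t)\qquad(x,s\in\Omega,\ \xi\in B).
\]
Suppose that $\theta_k(0)\ge0$, which is true for $k=0$. The left side of \eqref{test} is at least $\theta_k(t)-tr(t)$. So every rejected $t$ satisfies
\begin{equation}\label{reject}
(1-\beta)\,t\,|v(x^k)|\le(1-\beta)\theta_k(t)<t\,r(t).
\end{equation}
Therefore Step 2 ends, and $a_k\ge\beta t_k|v(x^k)|>0$. By \eqref{update}, $\theta_{k+1}(0)\ge0$ and the order relations hold.

The sequence $\{D^k\}$ is bounded, so \eqref{update} gives $t_k|v(x^k)|\to0$. If $|v(x^k)|$ stayed away from zero along a subsequence, then $t_k\to0$ along it, contradicting \eqref{reject} for $t=t_k/\delta$. Hence $v(x^k)\to0$.
\end{proof}

\section{Convergence analysis}

From now on, $\Omega$ is a polytope and (S) holds. Estimates at an index $k$ refer to iterations that are actually performed. If a run stops, we call its last point its limit.

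\subsection{Analysis of RCondG algorithm for a general cone}

The analysis follows the quantity $U_k=U(D^k)$, which bounds $u(x^k)$ from above. For $A>0$, we call the index set
\[
I(A)=\{k:A/2<U_k\le A\}
\]
a \emph{stage}.

\begin{lemma}\label{basic}
Every run of RCondG satisfies:
\begin{enumerate}[\rm(i)]
\item $\eta U_k\le U_{k+1}\le U_k$;
\item $\sum_{j\ge k}q_j\le3MU_k/\beta$;
\item $\frac\mu2\|x^{k+1}-x^k\|^2\le q_k\lesssim U_k$;
\item $t_kU_k\le q_k\lesssim t_k^2$, and hence $t_k\gtrsim U_k$;
\item $|v(x^k)|^2\le g_{\xi^k}(x^k)^2\lesssim q_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Concavity gives $U_{k+1}\ge\eta U_k+(1-\eta)u(x^{k+1})\ge\eta U_k$. From \eqref{U} and \eqref{update} we get $U_{k+1}\le U_k-a_k/M$.

(ii) The last inequality yields $\sum_{j\ge k}a_j\le MU_k$. By \eqref{test}, $q_j\le a_j/\beta+\theta_j(0)$. Sum this over $j\ge k$, using $\theta_k(0)\le U_k$ and $\theta_{j+1}(0)\le a_j$.

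(iii) Condition (S) gives
\[
q_k-\tfrac L2\|x^{k+1}-x^k\|^2\le a_k\le q_k-\tfrac\mu2\|x^{k+1}-x^k\|^2 .
\]
Now use $0\le a_k\le U_k$, and apply Lemma \ref{diam} to $x^k,x^{k+1}\in\mathcal L(D^k)$.

(iv) Both terms in \eqref{dual} are nonnegative, and $g_\xi\ge h_\xi$. Hence
\[
q_k\ge t_k\big(\langle\xi^k,D^k-F(x^k)\rangle+h_{\xi^k}(x^k)\big)\ge t_kU_k.
\]
If $t_k<\tau$, then \eqref{reject} with $r(t)=\frac L2t\diam(\Omega)^2$ gives $q_k\le\theta_k(t_k/\delta)\lesssim t_k^2$. If $t_k=\tau$, then $q_k\lesssim U_0\lesssim t_k^2$ by (iii).

(v) By \eqref{sub}, \eqref{dual} and (iv), $|v(x^k)|\le g_{\xi^k}(x^k)\le q_k/t_k\lesssim\sqrt{q_k}$.
\end{proof}

By (iv) we have $q_k\gtrsim U_k^2$. Together with (ii), this gives
\begin{equation}\label{crude}
|I(A)|\lesssim M/A,\qquad\text{and hence}\qquad|\{k:U_k>A\}|\lesssim M/A .
\end{equation}
So $U_k\to0$ along an infinite run. The closed sets $\mathcal L(D^k)$ are nested and contain $x^k$. By Lemma \ref{diam}, every run therefore has a weakly efficient limit $\bar x\in\bigcap_k\mathcal L(D^k)$, and
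\begin{equation}\label{measures}
u(x^k)+|v(x^k)|^2+\|x^k-\bar x\|^2\lesssim U_k.
\end{equation}

The bound \eqref{crude} gets worse as $M$ grows. The next lemma reverses this dependence near the limit. Let $\hat x,\Phi,V,\rho,\gamma$ be as in Section 2, put $\rho_k=\rho(x^k)$, and let $y^k\in\mathcal L(D^k)$ be a maximizer in \eqref{U} for $D=D^k$.

\begin{lemma}\label{stage}
Let $\varepsilon_0>0$. Suppose that, whenever $U_k\le\varepsilon_0$, the set $\mathcal L(D^k)$ lies within distance $\gamma$ of $\hat x$ and $y^k\in\Phi$. Then there is a constant $\kappa$ such that, for all $A\le\varepsilon_0$:
\begin{enumerate}[\rm(i)]
\item the number of $k\in I(A)$ with $U_k\ge\kappa\rho_k$ is $\lesssim M$;
\item $\displaystyle|I(A)|\lesssim M+\frac1{MA}+\frac{T(A)}A$, where $T(A)$ is the sum of the $t_k$ with $k\in I(A)$ and $s^k\notin\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the best margin on the slice through $x^k$ parallel to $\Phi$,
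\[
P_k=\max\{\omega(D^k-F(y)):y\in\Omega\cap(x^k+V)\}\in[0,U_k],
\]
and let $z^k$ attain it. Assume that $U_k\le\varepsilon_0$. By \eqref{dual} and Lemmas \ref{geom}(i) and \ref{basic}(v),
\begin{equation}\label{Pq}
P_k\le\langle\xi^k,D^k-F(x^k)\rangle+f_{\xi^k}(x^k)-f_{\xi^k}(z^k)\lesssim q_k .
\end{equation}
Hence $\sum_{k\in I(A)}P_k\lesssim MA$ by Lemma \ref{basic}(ii).

(i) Lemma \ref{geom}(ii) with $z=y^k$ gives $P_k\ge U_k-\kappa\rho_k/2$ for some constant $\kappa$. So each index counted in (i) has $P_k\ge A/4$, and the claim follows.

(ii) For $M<2$ this follows from \eqref{crude}, so let $M\ge2$. We first show that
\begin{equation}\label{growth}
P_{k+1}\ge\eta\big(P_k+t_k(U_k-P_k)\big)\qquad\text{if }s^k\in\Phi.
\end{equation}
Let $z=(1-t_k)z^k+t_ky^k$ and $z'=\eta z+(1-\eta)x^{k+1}$. Since $z^k-x^k\in V$ and $y^k-s^k\in V$, both points belong to $\Omega\cap(x^{k+1}+V)$. By convexity, for every $\xi\in B$,
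\[
\langle\xi,D^{k+1}-F(z')\rangle\ge\eta\langle\xi,D^k-F(z)\rangle\ge\eta\big((1-t_k)P_k+t_kU_k\big).
\]
This proves \eqref{growth}.

Put $p_k=\sqrt{P_k}$ and let $k\in I(A)$. By \eqref{Pq} and Lemma \ref{basic}(iv), $t_k\gtrsim p_k+A$. There are three cases.

\emph{Case 1: $s^k\in\Phi$ and $P_k\le A/4$.} Then $P_{k+1}\ge\eta(p_k^2+t_kA/4)\ge\eta(p_k+2c_1A)^2$ for a constant $c_1>0$. Since $\sqrt\eta\ge\eta\ge1/2$, we get $p_{k+1}\ge\eta p_k+c_1A$.

\emph{Case 2: $s^k\in\Phi$ and $P_k>A/4$.} Then $p_{k+1}\ge\eta p_k\ge\eta p_k+c_1A-4c_1P_k$.

\emph{Case 3: $s^k\notin\Phi$.} Then $p_{k+1}\ge0\ge\eta p_k+c_1A-Kt_k$.

Let $N=|I(A)|$ and sum these inequalities over the interval $I(A)$. The differences $p_{k+1}-p_k$ add up to at most $\sqrt A$, and $\sum p_k\lesssim\sqrt{NMA}$ by the Cauchy--Schwarz inequality. Since $1-\eta=1/M$, we obtain
\[
NA\lesssim\sqrt A+\sqrt{NA/M}+MA+T(A).
\]
Divide by $A$, use $A^{-1/2}\le M+1/(MA)$, and absorb the term $\sqrt{N/(MA)}$ by Young's inequality.
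\end{proof}

We come to the main result. The idea is that $U_k$ needs on the order of $M$ iterations to halve, and the steps cannot be short while $U_k$ is large. These long steps push the iterates exponentially close to the face.

\begin{theorem}\label{main}
Let $\mathcal N$ be a compact set of nondegenerate stationary points. There are $c,K>0$ such that, for every $M\ge1$, every run of RCondG from $x^0$ with limit $\bar x\in\mathcal N$ satisfies
\begin{equation}\label{mainbound}
u(x^k)+|v(x^k)|^2+\|x^k-\bar x\|^2\le K\Big(e^{-ck/M}+\min\Big\{e^{-cM},\frac1{Mk}\Big\}\Big),\qquad k\ge1.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\hat x\in\mathcal N$. By compactness, it suffices to treat the runs with $\|\bar x-\hat x\|<\gamma/2$. By \eqref{measures}, it suffices to bound $U_k$.

By Lemmas \ref{diam} and \ref{basic}(iii),(v), there is a constant $\varepsilon_0>0$ with the following property: if $U_k\le\varepsilon_0$, then $\mathcal L(D^k)$ lies within distance $\gamma$ of $\hat x$, and $g_{\xi^k}(x^k)\le\gamma$. Let $k_0$ be the first index with $U_{k_0}\le\varepsilon_0$. Recall that $g_\xi(y^k)=0$ for some $\xi\in B$. Lemma \ref{geom}(iii) then gives
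\begin{equation}\label{ident}
y^k\in\Phi,\qquad s^k\in\Phi,\qquad\rho_{k+1}=(1-t_k)\rho_k\qquad(k\ge k_0).
\end{equation}
So Lemma \ref{stage} applies with $T(A)=0$. By \eqref{crude}, the number of indices with $U_k>\varepsilon_0$ is $\lesssim M$. For $k\lesssim M$ the required bound is trivial, since $U_k\le U_0$. Hence we may assume that $k_0$ exists and that $k\ge k_1:=k_0+\lceil M\rceil$.

The indices $k_0,\ldots,k$ are covered by the stages with $A=2^{-i}\varepsilon_0\ge U_k$, $i\ge0$. Summing Lemma \ref{stage}(ii) over these stages gives
\[
k\lesssim M\Big(1+\log\frac{\varepsilon_0}{U_k}\Big)+\frac1{MU_k}.
\]
One of the two terms on the right is $\gtrsim k$, and therefore
\begin{equation}\label{first}
U_k\lesssim e^{-ck/M}+\frac1{Mk}.
\end{equation}

It remains to prove that $U_k\lesssim e^{-ck/M}+e^{-cM}$. This is trivial for $M<2$, so let $M\ge2$. Then $\eta\ge1/2$ and $\eta^M\ge1/4$. By Lemma \ref{basic}(i),
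\[
U_j\ge\tfrac14U_{k_0}\ge\tfrac14\min\{U_0,\varepsilon_0/2\}\qquad(k_0\le j<k_1).
\]
For these $j$, Lemma \ref{basic}(iv) gives $t_j\gtrsim1$. So $\rho_{k_1}\lesssim e^{-cM}$ by \eqref{ident}. If $U_k<\kappa\rho_{k_1}$, we are done. Otherwise $U_j\ge U_k\ge\kappa\rho_{k_1}\ge\kappa\rho_j$ for all $k_1\le j\le k$. By Lemma \ref{stage}(i), each stage contains $\lesssim M$ of these indices. Thus $k\lesssim M(1+\log(\varepsilon_0/U_k))$, that is, $U_k\lesssim e^{-ck/M}$.
\end{proof}

\begin{corollary}\label{budget}
Suppose that all stationary points in $\mathcal L(F(x^0))$ are nondegenerate. Then, for every $N\ge1$, RCondG with $M=\sqrt N$ finds within $N$ iterations a point $x$ with $F(x)\preceq_CF(x^0)$ and $u(x)\le Ke^{-c\sqrt N}$. The hypothesis holds whenever $x^0$ is close enough to a nondegenerate stationary point.
\end{corollary}
\begin{proof}
The stationary points in $\mathcal L(F(x^0))$ form a compact set that contains the limit of every run, so Theorem \ref{main} applies. If $\hat x$ is nondegenerate, Lemma \ref{geom}(iii) shows that nearby stationary points lie in the relative interior of $\Phi$ and are nondegenerate. By Lemma \ref{diam}, $\mathcal L(F(x^0))$ shrinks to $\hat x$ as $x^0\to\hat x$.
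\end{proof}

\begin{remark}
Thus a suitable memory reaches the accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. Until it is reached, we have $t_k\gtrsim U_k>\varepsilon$, so each iteration makes $O(\log(1/\varepsilon))$ trials. The total number of subproblems is $O(\log^3(1/\varepsilon))$, and it is $O(\log^2(1/\varepsilon))$ if $m=1$.
\end{remark}

\subsection{Analysis of CondG algorithm with one objective}

In this subsection $m=1$, $\hat x$ is the unique minimizer, and $\eta_k=1-1/M$. By Remark \ref{same}, the results of Section 4.1 apply to CondG itself. In particular, CondG satisfies \eqref{mainbound} from every starting point if $\hat x$ is nondegenerate.

We now assume that $\hat x$ is not a vertex and that every $s^k$ is a vertex. Here $y^k=\bar x=\hat x$. By Lemma \ref{diam}, there is a constant $\varepsilon_0>0$ such that Lemma \ref{stage} applies and $\|s^k-x^k\|\gtrsim1$ whenever $U_k\le\varepsilon_0$. Lemma \ref{basic}(ii),(iii) then gives
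\begin{equation}\label{squares}
\sum_{j\ge k}t_j^2\lesssim MU_k\qquad\text{if }U_k\le\varepsilon_0.
\end{equation}

\begin{theorem}\label{degenerate}
Whether or not $\hat x$ is nondegenerate, $u(x^k)\lesssim e^{-ck/M}+1/(Mk)$ for all $k,M\ge1$.
\end{theorem}
\begin{proof}
Let $A\le\varepsilon_0$ and $N=|I(A)|$. By \eqref{squares}, $\sum_{k\in I(A)}t_k\lesssim\sqrt{NMA}$. Whenever $U_k\le A$, we have $\rho_k\lesssim\|x^k-\hat x\|\lesssim\sqrt A$. The function $\rho$ is bounded away from zero on the vertices outside $\Phi$, and $t_k\rho(s^k)=\rho_{k+1}-\rho_k+t_k\rho_k$. Therefore
\[
T(A)\lesssim\sum_{k\in I(A)}t_k\rho(s^k)\lesssim\sqrt A\,\big(1+\sqrt{NMA}\big).
\]
Lemma \ref{stage}(ii) now gives $N\lesssim M+1/(MA)+A^{-1/2}+\sqrt{NM}$, and so
\begin{equation}\label{stagescalar}
|I(A)|\lesssim M+\frac1{MA}.
\end{equation}
The conclusion follows by summing over stages, as in the proof of \eqref{first}.
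\end{proof}

The next result gives lower bounds in the zigzagging regime. The assumption $\tau<1$ prevents the iterates from landing exactly on $\Phi$.

\begin{theorem}\label{sharp}
Suppose in addition that $\hat x$ is nondegenerate, $x^0\notin\Phi$ and $\tau<1$. Then, for all $k,M\ge1$,
\begin{equation}\label{lower}
u(x^k)\gtrsim\min\Big\{e^{-KM},\frac1{Mk}\Big\},\qquad\max\{u(x^k),u(x^{k+1})\}\gtrsim\Big(1-\frac1M\Big)^{2k}.
\end{equation}
Consequently, if $N_M(\varepsilon)$ is the first index from which on $u(x^k)\le\varepsilon$, then for all small $\varepsilon$,
\[
N_1(\varepsilon)\asymp\frac1\varepsilon,\qquad\inf_{M\ge1}N_M(\varepsilon)\asymp\log^2\frac1\varepsilon .
\]
\end{theorem}
\begin{proof}
Nondegeneracy gives $u(x)\ge\langle\nabla f_1(\hat x),x-\hat x\rangle\gtrsim\rho(x)$ on $\Omega$. Since $\rho_{j+1}\ge(1-t_j)\rho_j$ and $t_j\le\tau<1$,
\begin{equation}\label{rholow}
\rho_k\ge\rho_i\exp\Big(-\frac1{1-\tau}\sum_{j=i}^{k-1}t_j\Big)\qquad(i\le k).
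\end{equation}
In particular, the run is infinite.

By \eqref{squares}, any set of $\lesssim M$ indices in a stage $I(A)$ with $A\le\varepsilon_0$ has $\sum t_j\lesssim M\sqrt A$. We use this twice. Let $k_2$ be the first index with $U_{k_2}\le\varepsilon_0/M^2$. By \eqref{stagescalar}, each stage with $\varepsilon_0/M^2<A\le\varepsilon_0$ has $\lesssim M$ indices. Summing over $A=2^{-i}\varepsilon_0$, and using \eqref{crude} for the indices with $U_j>\varepsilon_0$, we get
\[
\sum_{j<k_2}t_j\lesssim M.
\]
Next let $J=\{j\ge k_2:U_j<\kappa\rho_j\}$. Lemma \ref{stage}(i), applied with $A=2^{-i}\varepsilon_0/M^2$, gives
\[
\sum_{j\ge k_2,\ j\notin J}t_j\lesssim1.
\]

If $\sum_{j\in J,\,j<k}t_j<1$, then $\sum_{j<k}t_j\lesssim M$, and \eqref{rholow} gives $\rho_k\gtrsim e^{-KM}$. Otherwise, let $i\in J$ be the largest index with $\sum_{j\in J,\,i\le j<k}t_j\ge1$. This sum is less than $2$. Hence $1\le\sum_{j=i}^{k-1}t_j\lesssim1$, and $\rho_i\lesssim\rho_k$ by \eqref{rholow}. By the Cauchy--Schwarz inequality and \eqref{squares},
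\[
1\le k\sum_{j\ge i}t_j^2\lesssim kMU_i\lesssim kM\rho_i\lesssim kM\rho_k .
\]
This proves the first bound in \eqref{lower}.

Let $d>0$ be the distance from $\hat x$ to the set of vertices. Either $\|x^k-\hat x\|\ge d/2$, or
\[
\|x^{k+1}-x^k\|\ge t_kd/2\gtrsim U_k\ge\eta^kU_0 .
\]
As $u(x)\ge\frac\mu2\|x-\hat x\|^2$, the second bound follows in both cases.

The upper bounds on $N_M(\varepsilon)$ follow from Theorem \ref{main}, and the lower bound on $N_1(\varepsilon)$ from \eqref{lower}. Now let $c_2>0$ be a small constant. If $M\le c_2\log(1/\varepsilon)$, the first bound in \eqref{lower} forces $N_M(\varepsilon)\gtrsim1/(M\varepsilon)$. For larger $M$, the second bound forces $N_M(\varepsilon)\gtrsim M\log(1/\varepsilon)$. Both quantities are $\gtrsim\log^2(1/\varepsilon)$.
\end{proof}

\subsection{Analysis of CondG algorithm with two objectives}

We finally show that Theorem \ref{main} is false for the uncentred method. Let $m=2$ and $C=\R^2_+$, with the maximum norm, and let $F$ be twice continuously differentiable. We assume that $s^k$ is an extreme point of the solution set of \eqref{sub}. This is the case if the solution is unique or is computed by the simplex method.

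\begin{theorem}\label{obstruction}
Let $\hat x$ be a nondegenerate stationary point with $\dim\Phi\ge2$, and suppose that neither $\nabla f_1(\hat x)$ nor $\nabla f_2(\hat x)$ is orthogonal to $V$. Suppose also that $\nabla^2f_1(\hat x)-\nabla^2f_2(\hat x)$ is positive or negative definite on $W=V\cap\ker JF(\hat x)$. Then, for every $x^0\in\Omega\setminus\Phi$ close enough to $\hat x$, there is $c>0$ such that CondG satisfies
\[
u(x^k)\ge c/k\qquad\text{for all }k\ge1\text{ and all sequences }\{\eta_k\}\subseteq[0,1].
\]
\end{theorem}

If $\dim\Phi=2$, then $W$ is a line, and the last hypothesis only says that the two curvatures along it differ.

\begin{proof}
Put $\chi=f_1-f_2$ and $v^k=v(x^k)$. By symmetry, let $\nabla^2\chi(\hat x)$ be positive definite on $W$. From \eqref{ref} and \eqref{oldtest} we get $F(x^j)\preceq_CD^k\preceq_CF(x^0)$ for $j\ge k$. By Lemma \ref{diam}, all iterates are as close to $\hat x$ as we wish, and all $|v^k|$ as small as we wish, once $x^0$ is close enough to $\hat x$. Up to and including \eqref{tail}, the constants do not depend on $x^0$.

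\emph{Error bounds.} Let $x\in\Omega$ be near $\hat x$ and let $h_\xi(x)$ be small. Then the minimizer $x_\xi$ of $f_\xi$ over $\Omega$ is near $\hat x$, and it lies in $\Phi$ by Lemma \ref{geom}(iii). We claim that
\begin{equation}\label{eb}
\rho(x)\lesssim h_\xi(x)\lesssim\rho(x)+g_\xi(x)^2 .
\end{equation}
The upper bound follows from Lemma \ref{geom}(i),(ii) with $z=x_\xi$. For the lower bound, note that $h_\xi(x)\ge\langle\nabla f_\xi(x_\xi),x-x_\xi\rangle$. The right side is affine in $x$, nonnegative at all vertices, and at least $\gamma$ at the vertices outside $\Phi$. In particular, $u(x^k)\gtrsim\rho_k$.

\emph{The directions.} If $g_\xi(\hat x)=0$, then $\nabla f_\xi(\hat x)$ is orthogonal to $V$. By the hypothesis on the gradients, there is only one such $\xi\in B$, and both its entries are positive. Let $\xi^k\in B$ satisfy $g_{\xi^k}(x^k)=|v^k|$. By compactness, both entries of $\xi^k$ are $\gtrsim1$. Since $(s^k,\xi^k)$ is a saddle point of \eqref{sub}, we get
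\[
JF(x^k)d^k=(v^k,v^k)^\top ,
\]
and $s^k\in\Phi$ by Lemma \ref{geom}(iii).

The vector $\nabla f_{\xi^k}(x^k)$ is orthogonal to the smallest face containing $s^k$. So $JF(x^k)$ has rank at most one along this face. As $s^k$ is an extreme solution, $JF(x^k)$ is also injective along it. Hence this face is a vertex or an edge, and $\dim\Phi\ge2$ gives $\|d^k\|\gtrsim1$. It follows that all $t_k$ are as small as we wish. In particular $t_k<\tau$ and $\rho_{k+1}=(1-t_k)\rho_k>0$, so the run is infinite.

Moreover, $s^k-\hat x\in V$ and $JF(\hat x)(s^k-\hat x)$ is small, so $d^k$ is close to $W$. Since $\langle\nabla\chi(x^k),d^k\rangle=0$, Taylor's formula gives
\begin{equation}\label{clock}
\chi(x^k+td^k)-\chi(x^k)\gtrsim t^2\qquad(0\le t\le t_k/\delta).
\end{equation}

\emph{The first objective limits the step.} By \eqref{clock}, $\chi(x^k)$ increases with $k$. As $D^k$ is a convex combination of $F(x^0),\ldots,F(x^k)$, we get
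\begin{equation}\label{Dchi}
D_1^k-D_2^k\le\chi(x^k).
\end{equation}
Let $t=t_k/\delta$. By \eqref{clock} and \eqref{Dchi}, $f_2(x^k+td^k)-D_2^k\le f_1(x^k+td^k)-D_1^k$. Since $t$ was rejected, it violates the first component of \eqref{oldtest}. With (S), this yields
\[
D_1^k-f_1(x^k)+(1-\beta)t|v^k|\le\tfrac L2t^2\diam(\Omega)^2 .
\]
Hence $D_1^k-f_1(x^k)\lesssim t_k^2$ and $|v^k|\lesssim t_k$.

\emph{The remaining steps.} We have $\xi_2^k\chi=f_1-f_{\xi^k}$. So, for $j>k$, \eqref{eb} gives
\[
\xi_2^k\big(\chi(x^j)-\chi(x^k)\big)\le D_1^k-f_1(x^k)+h_{\xi^k}(x^k)\lesssim t_k^2+\rho_k .
\]
Together with \eqref{clock}, this shows that, for a constant $K_1\ge1$,
\begin{equation}\label{tail}
R_k:=\sum_{j\ge k}t_j^2\le K_1(t_k^2+\rho_k).
\end{equation}
Thus $R_{k+1}=R_k-t_k^2\le(1-1/K_1)R_k+\rho_k$. Take $x^0$ so close to $\hat x$ that $t_k\le1/(2K_1)$ for all $k$. Then
\[
\frac{R_{k+1}}{\rho_{k+1}}\le\Big(1-\frac1{2K_1}\Big)\frac{R_k}{\rho_k}+2 .
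\]
By induction, $R_k\le K_2\rho_k$ for all $k$, where $K_2=K_1(4+1/\rho_0)$.

Recall that $1-t\ge e^{-2t}$ for $0\le t\le1/2$. If $\sum_{j<k}t_j<1$, then $\rho_k\ge e^{-2}\rho_0$. Otherwise, choose $i$ with $1\le\sum_{j=i}^{k-1}t_j\le2$. Then $1\le kR_i\le kK_2\rho_i\le e^4kK_2\rho_k$. In both cases $u(x^k)\gtrsim\rho_k\gtrsim1/k$.
\end{proof}

\begin{remark}
Theorem \ref{obstruction} includes the weights of Zhang and Hager \cite{ZH}. The proof uses the reference vectors only through \eqref{Dchi} and the relations $F(x^j)\preceq_CD^k\preceq_CF(x^0)$ for $j\ge k$. These also hold when $D^k$ is the componentwise maximum of the last $M$ values of $F$, as in \cite{MFY}. So the lower bound holds for that rule too, uniformly in $M$.
\end{remark}

\begin{example}
Let $\Omega=[-1,1]^2\times[0,1]$ and
\[
f_1(x)=x_3+x_1+\|x\|^2,\qquad f_2(x)=x_3-x_1+\tfrac12\|x\|^2 .
\]
The point $\hat x=0$ is stationary, and $\Phi=[-1,1]^2\times\{0\}$. The only $\xi\in B$ with $g_\xi(0)=0$ is $(\frac12,\frac12)^\top$, and $\nabla f_\xi(0)=(0,0,1)^\top$. So $\hat x$ is nondegenerate. The space $W$ is the $x_2$-axis, and $\nabla^2f_1-\nabla^2f_2$ is the identity. Fix $x^0$ near $0$ with $x_3^0>0$. After $N$ iterations, CondG has error at least $c/N$ for all weights, by Theorem \ref{obstruction}. RCondG with $M=\sqrt N$ has error at most $Ke^{-c\sqrt N}$, by Corollary \ref{budget}.
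\end{example}

\section{Conclusion}

For one strongly convex objective on a polytope, the memory of the Gu--Mo line search reduces the cost of zigzagging from $\Theta(1/\varepsilon)$ to $\Theta(\log^2(1/\varepsilon))$ iterations under strict complementarity. The direct vector extension loses this gain when the curvatures differ, because the slack accumulates in an objective that does not limit the step. Centring the oriented distance subproblem at the reference vector restores the gain for every ordering cone.

Our results have two limitations. First, the fast rate requires a memory that grows with the iteration budget; for fixed $M$, the rate in the setting of Theorem \ref{sharp} is eventually of order $1/(Mk)$. Second, the constants depend on the geometry of $\Omega$ near the limit and on the margin of nondegeneracy, and we have not tried to optimize them. We do not know whether RCondG keeps the factor $M$ of Theorem \ref{degenerate} at degenerate limits when $m\ge2$.

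\end{document}
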